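# A Sharp Logarithmic Memory Threshold for Segmenting Noise-Free Time Series by Randomized Competition of Least-Squares Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a noise-free, stationary ergodic time series which switches among a known number $K$ of sources, and $K$ predictive modules which compete for its data and are retrained by exact weighted least squares. Each datum goes to the best predictor, except with a probability proportional to the mean squared training error. We assume that the sources belong to the predictor class and satisfy identifiability and margin conditions. These two conditions hold for sigmoid networks with bounded parameters and inputs of bounded density on a cube. Let $m_t$ be the effective memory of the training law, subject to a mild regularity condition. If $\liminf m_t/\log t=0$, we prove that, for every $K$ and every initialization, almost surely only finitely many data are misallocated and the predictors converge uniformly to the sources. If $\liminf m_t/\log t>0$, specialization fails with positive probability for a suitable pair of affine autoregressive sources.

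## 1 Introduction

Consider a bank of predictors which share an unlabeled switching time series, each being retrained on the data it wins. Petridis and Kehagias [1] (see also [2]) proved that two such modules specialize in two independently activated sources, in the sense that the proportion of misallocated data tends to zero. Their theorem assumes that the allocation probabilities are functions of a single specialization count, and that these functions are positive and tend to 0 and 1 as the count diverges (conditions A1 and A2 of [1]). These assumptions are not derived there for any training law, and more than two sources are treated informally.

Later work has examined concrete training laws, mainly for linear sources. The same competition is combined with recursive least squares in [3], and local convergence of a related scheme is proved in [4]. Global convergence has been obtained for other kinds of algorithm: an algebraic lifting of switched linear models [5], online EM for two linear sources [6], and over-parameterized, warm-started population gradient EM for linear experts with well separated Gaussian inputs [7]. We know of no global specialization theorem for competing nonlinear least-squares predictors.

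In this paper we prove such a theorem. It allows any number of sources and any ergodic switching, and it bounds the total number of misallocations. We also determine exactly which regular weightings of past data give this guarantee. Our hypotheses replace A1 and A2 and are not formally weaker. We keep a form of their positivity requirement, supplied by a small randomization, and we prove the learning effect which they postulate. As in the model of [1], and unlike [4, 6, 7], there is no observation noise.

Several ingredients have precedents. Random allocation is used in stochastic EM [8], gradually hardened competition in [9], and competition governed by the fitted error variance in [10]. The reason for a logarithmic threshold is familiar from simulated annealing [11]: an escape of probability $e^{-Cm_t}$ must be attempted often enough.

## 2 Parallel Data Allocation

The source process $Z(t)$ takes values in $\{1,\dots,K\}$, where $K\ge2$, and the observations are

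$$Y(t)=F_{Z(t)}(U(t)).$$

The observed regressor $U(t)$ lies in a compact set $D\subset\mathbb R^L$. In [1], $U(t)=(Y(t-1),\dots,Y(t-L))$; here it may also contain external inputs. The predictor class $\mathcal F$ is a compact subset of $C(D)$, with the supremum norm $\|\cdot\|$, and contains the distinct functions $F_1,\dots,F_K$. We write $W(t)$ for the module which receives datum $t$, and $N_{ij}(t)$ for the number of source $i$ data given to module $j$ up to time $t$.

Datum $t$ has a deterministic training weight $w_t>0$. Put

$$V_t=w_1+\dots+w_t,\qquad m_t=V_t/w_t .$$

We call $m_t$ the *memory*. Throughout, the weights are *regular*, meaning that $m_t$ is nondecreasing and $m_t/t$ is nonincreasing. Equal weights give $m_t=t$. Exponential forgetting, $w_t=\rho^{-t}$ with $0<\rho<1$, gives bounded memory. Both are regular.

Fix $n_0\ge4$. The algorithm is as follows, with all ties resolved by fixed measurable rules.

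> **For** $t=1,2,\dots$
>
> Observe $U(t)$ and $Y(t)$.
>
> If $t\le n_0$, draw $W(t)$ uniformly. Otherwise compute the errors $e_j=|Y(t)-G_j^{t-1}(U(t))|$ and draw $W(t)$ by the allocation rule.
>
> For each $j$, let $G_j^t$ minimize $\sum_{s\le t,\,W(s)=j}w_s\,[Y(s)-G(U(s))]^2$ over $G\in\mathcal F$.
>
> Let $S(t)$ be the sum of these $K$ minima, and set $\sigma(t)=\sqrt{S(t)/V_t}$.
>
> **Next** $t$

Write $\sigma=\sigma(t-1)$. We have two allocation rules in mind, both with a parameter $\kappa\ge0$ and with randomness independent of the time series.

* The *basic rule* picks a module uniformly with probability $\min(1,\kappa\sigma^2)$. Otherwise it picks the module of least error.
* The *dithered rule* adds $\kappa\sigma\xi_j$ to the prediction of module $j$, where the $\xi_j$ are fresh independent standard Cauchy variables. It picks the module whose perturbed prediction has least error.

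With $\kappa=0$ and equal weights, either rule gives the scheme of [1] with least-squares training.

## 3 Convergence

**Many sources.** We make three assumptions on the series and the predictor class.

**B1** The process $(Z(t),U(t))_{t\in\mathbb Z}$ is stationary and ergodic, and every source has positive probability.

**B2** The closure $\mathcal H$ in $C(D)$ of the set of normalized differences $(G-F_i)/\|G-F_i\|$, with $1\le i\le K$ and $G\in\mathcal F\setminus\{F_i\}$, is compact. Every $H\in\mathcal H$ satisfies $\Pr(H(U(0))=0)=0$.

**B3** The margin $\Delta(t)=\min_{k\ne Z(t)}|Y(t)-F_k(U(t))|$ satisfies $E\,\Delta(0)^{-\alpha}<\infty$ for some $\alpha>0$.

B1 requires no mixing, so the switching may be periodic with a random phase. B2 says that a predictor cannot imitate a source on only a part of the data. B3 allows the graphs of the sources to cross. In Section 4 we verify B2 and B3 for neural networks.

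For $t>n_0$, let $p_j$ be the probability that $W(t)=j$, given the whole series and the earlier allocations. Of the rule we require that, for some constants $a,b,\gamma>0$:

**B4** $p_j\ge\gamma\sigma^a$ for every $j$.

**B5** $p_j\le\gamma^{-1}\big((\sigma+\min_ke_k)/e_j\big)^b$ whenever $e_j>0$.

Both rules of Section 2 qualify for every $\kappa>0$. To see this, note that $\sigma$ and the $e_j$ are at most the diameter $M$ of $\mathcal F$. For the basic rule one may therefore take $a=b=2$.

For the dithered rule with $\sigma>0$, the perturbed error of module $j$ is at most $\kappa\sigma$ with probability at least a constant times $\sigma^2$. Independently, each other perturbed error exceeds $\kappa\sigma$ with probability at least $1/2$. This gives B4. If $e_j\ge2e_k$ and $e_j>0$, then $j$ beats $k$ only when $\kappa\sigma(|\xi_j|+|\xi_k|)\ge e_j/2$, which has probability $O(\sigma/e_j)$. This gives B5 with $b=1$.

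Let $\tau$ be the least time such that, for some permutation $\pi$, we have $W(t)=\pi(Z(t))$ for all $t>\tau$. If there is no such time, $\tau=\infty$.

**Theorem 1** *Suppose that B1–B5 hold, the weights are regular, and $\liminf_{t\to\infty}m_t/\log t=0$. Then, however the first $n_0$ data are allocated:*

*(i) $\Pr(\tau<\infty)=1$.*

*(ii) Almost surely, $\max_i\|G^t_{\pi(i)}-F_i\|^2=O(1/V_{\lfloor t/2\rfloor})$, and this bound tends to zero.*

*(iii) If $m_t=o(\log t)$, then for almost every realization of the series, $\Pr(\tau>t\mid\text{series})\le\exp(-t^{1/2-o(1)})$.*

Thus $N_{ij}(t)$ stays bounded for $j\ne\pi(i)$, while $N_{i\pi(i)}(t)/t\to\Pr(Z(0)=i)$. The ratios which tend to zero in Theorem 2 of [1] are here $O(1/t)$, for every $K$. With exponential forgetting, the predictors converge exponentially fast.

**Two sources.** The memory condition cannot be relaxed, even in the setting of [1].

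**Theorem 2** *Use the basic rule with any $\kappa\ge0$, and regular weights with $\liminf m_t/\log t>0$. There are two affine sources with $U(t)=Y(t-1)$, activated independently with equal probabilities, and a class of affine predictors, such that B1–B3 hold and*

$$\Pr\Big(\liminf_{t\to\infty}N_{ij}(t)/t\ge1/5\ \text{ for all } i,j\Big)>0 .$$

Hence, among regular weights, the basic rule with $\kappa>0$ specializes almost surely on every system satisfying B1–B3 **if and only if** $\liminf m_t/\log t=0$. Taking $\kappa=0$ and equal weights also shows that the assumptions of [1] can fail for ordinary least squares.

We now prove the two theorems. For Theorem 1, we show that a run of correct allocations can begin from any history with probability at least $e^{-Cm_t}$, and that a long run is very unlikely to end. For Theorem 2, we trap the modules in the roles "the source repeats" and "the source changes".

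**The weights.** For $s\ge2$ we have $V_s/V_{s-1}=m_s/(m_s-1)$. With $C_0=m_2/(m_2-1)$, it follows that

$$1/m_s\le\log(V_s/V_{s-1})\le C_0/m_s. \tag{1}$$

Regularity gives $m_s\le s$ and $m_{s+1}\le m_s+1$. Hence $w_{s+1}/w_s=m_s/(m_{s+1}-1)\ge1$, so the weights are nondecreasing and $V_t\to\infty$. Since $m_t/2\le m_s\le m_t$ for $t/2\le s\le t$, (1) also gives

$$w_s\ge\frac{V_t}{m_t}\,e^{-2C_0r/m_t}\qquad(r\le t/2,\quad t-r<s\le t). \tag{2}$$

**Training error and identification.** For a permutation $\pi$, define

$$R_\pi(t)=\sum_{s\le t}w_s\big[Y(s)-F_{\pi^{-1}(W(s))}(U(s))\big]^2 .$$

Three facts are immediate: $S(t)\le R_\pi(t)$; $S(t)$ is nondecreasing; and $R_\pi$ does not change at a step with $W(t)=\pi(Z(t))$.

For $\mathbf H=(H_1,\dots,H_K)\in\mathcal H^K$, put

$$\varphi_{i,\mathbf H}(s)=\mathbf 1\{Z(s)=i\}\min_jH_j(U(s))^2,\qquad I(t)=\inf_{i,\mathbf H}\sum_{s=1}^tw_s\varphi_{i,\mathbf H}(s).$$

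The quantity $I(t)$ does not depend on the allocations. It is nondecreasing and at most $V_t$. Let $d=\min_{i\ne k}\|F_i-F_k\|$.

**Lemma 1** *If $I(t)>0$, then for every allocation history:*

*(a) every $\pi$ satisfies $\max_i\|G^t_{\pi(i)}-F_i\|^2\le2(M/d)^2R_\pi(t)/I(t)$;*

*(b) some $\pi$ satisfies $R_\pi(t)\le4(M/d)^2S(t)V_t/I(t)$.*

*Proof.* For any $G_1,\dots,G_K\in\mathcal F$ and any $i$,

$$I(t)\min_j\|G_j-F_i\|^2\le\sum_{s\le t,\,Z(s)=i}w_s\min_j\big[G_j(U(s))-Y(s)\big]^2. \tag{3}$$

This is trivial if some $G_j$ equals $F_i$, and otherwise follows by normalizing the differences.

For (a), apply (3) to $G^t_{\pi(i)}$ together with the $K-1$ functions $F_k$, $k\ne i$. A datum with $W(s)=\pi(i)$ contributes at most its term in $S(t)$, and any other datum at most its term in $R_\pi(t)$. Writing $x=\|G^t_{\pi(i)}-F_i\|$, we obtain $I(t)\min(x^2,d^2)\le2R_\pi(t)$. Since $x,d\le M$, we have $\min(x^2,d^2)\ge x^2d^2/M^2$, and (a) follows.

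For (b), omit the argument $t$ and apply (3) to the trained predictors. Every source is within $\sqrt{S/I}$ of some module. If $S/I<d^2/4$, these modules are distinct and define a permutation with $R_\pi\le2S+2VS/I\le4SV/I$. Otherwise every permutation has $R_\pi\le M^2V\le4(M/d)^2SV/I$. ∎

**Good times.** Decrease $\alpha$ in B3, if necessary, so that $\alpha\le b$. Given positive constants $\eta,A$ and a positive integer $r_0$, call time $n$ *good* if

$$\sum_{n-r<s\le n}\varphi_{i,\mathbf H}(s)\ge\eta r,\qquad\sum_{n+r<s\le n+2r}\varphi_{i,\mathbf H}(s)\ge\eta r\qquad\text{for all } r\ge r_0,\ i,\ \mathbf H, \tag{4}$$

$$\sum_{n<s\le n+r}\Delta(s)^{-\alpha}\le Ar\qquad\text{for all } r\ge1. \tag{5}$$

**Lemma 2** *The constants can be chosen so that, almost surely, $(t,2t]$ contains at least $t/3$ good times for all large $t$.*

*Proof.* By B1 and B2, $E\varphi_{i,\mathbf H}(0)>0$. The map $\mathbf H\mapsto\varphi_{i,\mathbf H}(s)$ is 2-Lipschitz on the compact set $\mathcal H^K$, so these expectations have a positive minimum. Call it $2\eta$.

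Apply the ergodic theorem on a countable dense subset of $\mathcal H^K$. By the Lipschitz bound, the averages of $\varphi_{i,\mathbf H}$ over $(-r,0]$ and $(0,r]$ converge almost surely to their expectations, uniformly in $i$ and $\mathbf H$. By subtraction, so do the averages over $(r,2r]$. By B3, the averages of $\Delta^{-\alpha}$ over $(0,r]$ are almost surely bounded. So time 0 is good with probability at least $1/2$ if $r_0$ and $A$ are large. The ergodic theorem, applied to the indicator of this event, completes the proof. ∎

**Runs of correct allocations.** Until the end of the proof of Theorem 1, probabilities are conditional on the whole series. The positive constants $c,C$ may change from line to line. They depend only on the law of the series, the class, the rule and the weights.

**Lemma 3** *Let $n$ be a sufficiently large good time with $m:=m_n\le\log n$, and condition on any history $W(1),\dots,W(n)$. There is a permutation $\pi$ such that the events*

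$$E_T=\{W(n+r)=\pi(Z(n+r))\text{ for }1\le r\le T\}$$

*satisfy, for $1\le T\le n$,*

$$\Pr(E_T)\ge e^{-Cm},\qquad \Pr(E_\infty\mid E_T)\ge1-Cn^2e^{-cT/m}.$$

*Proof. Step 1: growth of $I$.* We claim that

$$I(n+r)\ge cV_{n+\lfloor r/2\rfloor}\qquad(r\ge0). \tag{6}$$

Let $\ell=\max(r_0,\lceil m\rceil)$. Then $m\le\ell\le Cm$, and $\ell\le n/2$ for large $n$. The first inequality of (4), together with (2), gives $I(n)\ge cV_n$.

Put $q=\lfloor r/2\rfloor$. If $q<\ell$, then $V_{n+q}\le CV_n$ by (1), and (6) follows because $I$ is nondecreasing. If $q\ge\ell$, then $m_{n+q}\le m+mq/n\le2q$. The second inequality of (4) now gives $I(n+r)\ge\eta q\,w_{n+q}\ge\eta V_{n+q}/2$.

*Step 2: errors along the run.* Put $\lambda=\sigma(n)\le M$. By Lemma 1(b) and (6), choose $\pi$ with $R_\pi(n)\le C\lambda^2V_n$. Define

$$\psi_r=\Big(1+\frac r{4n}\Big)^{-n/(2m)},\qquad\varepsilon_r=\lambda\psi_r .$$

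For $r\le n$ we have $\psi_r\le e^{-r/(10m)}$.

Since $m_s\le ms/n$ for $s\ge n$, (1) gives

$$\log\frac{V_{n+\lceil r/2\rceil}}{V_n}\ge\frac nm\log\Big(1+\frac{\lceil r/2\rceil}{n+1}\Big)\ge-2\log\psi_r .$$

Also $\lfloor(r-1)/2\rfloor=\lceil r/2\rceil-1$ and $V_s\le e^{C_0}V_{s-1}$. So (6) yields $V_n/I(n+r-1)\le C\psi_r^2$ for $r\ge1$.

On $E_{r-1}$ we have $R_\pi(n+r-1)=R_\pi(n)$. Lemma 1(a) and the inequality $\sigma^2\le R_\pi/I$ therefore give a constant $C_1$ with

$$\sigma(n+r-1)+\max_i\|G^{n+r-1}_{\pi(i)}-F_i\|\le C_1\varepsilon_r. \tag{7}$$

Write $P_r=\Pr(E_r\mid E_{r-1})$ and $\Delta_r=\Delta(n+r)$, which is positive by (5). If $\Delta_r\ge2C_1\varepsilon_r$, then (7) shows that $\sigma+\min_ke_k\le C_1\varepsilon_r$ and that every module other than $\pi(Z(n+r))$ has error at least $\Delta_r/2$. By B5 and $\alpha\le b$,

$$1-P_r\le C_2(\varepsilon_r/\Delta_r)^\alpha. \tag{8}$$

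Taking $C_2\ge(2C_1)^\alpha$ makes (8) valid in the remaining case too. If $\lambda=0$, then every $P_r$ equals 1 and the lemma is proved. Assume from now on that $\lambda>0$.

*Step 3: starting the run.* Let $r\le n$. Because $S$ is nondecreasing, (1) gives

$$\sigma(n+r-1)\ge\lambda e^{-C_0r/(2m)}\ge\lambda\psi_r^{5C_0}\ge c\,\varepsilon_r^{5C_0}.$$

By B4, $P_r\ge c\,\varepsilon_r^{5aC_0}$. As $\varepsilon_r\le M$, this implies $-\log P_r\le C\varepsilon_r^{-\alpha/2}$.

If the right side of (8) exceeds $1/2$, multiply this last bound by $2C_2(\varepsilon_r/\Delta_r)^\alpha>1$. Otherwise use $-\log P_r\le2(1-P_r)$ and (8). In both cases,

$$-\log P_r\le C\varepsilon_r^{\alpha/2}\Delta_r^{-\alpha}\le Ce^{-\alpha r/(20m)}\Delta_r^{-\alpha}.$$

The right side no longer involves $\lambda$. Summation by parts and (5) give

$$-\log\Pr(E_T)\le CA\sum_{r\ge1}e^{-\alpha r/(20m)}\le Cm .$$

*Step 4: continuing the run.* By (5), $\Delta_r^{-\alpha}\le Ar$. Put $\nu=\alpha n/(2m)$, which is at least 6 for large $n$. By (8), the probability that the run ever ends, given $E_T$, is at most

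$$C\sum_{r>T}r\Big(1+\frac r{4n}\Big)^{-\nu}\le Cn\Big(1+\frac T{4n}\Big)^{-\nu/2}\sum_{r\ge1}\Big(1+\frac r{4n}\Big)^{-2}\le Cn^2\psi_T^{\alpha/2}.$$

Finally, $\psi_T^{\alpha/2}\le e^{-\alpha T/(20m)}$. ∎

**Proof of Theorem 1.** Fix a series for which the conclusion of Lemma 2 holds. Take a large $t$ with $m_t\le\frac12\log t$, and put $T=\lfloor\sqrt t\rfloor$. Every $n\in(t,2t]$ has $m_n\le2m_t\le\log n$. Choose greedily at least $\sqrt t/3$ good times in this interval, spaced at least $T$ apart.

Call a chosen time successful if its event $E_T$ from Lemma 3 occurs. This is decided by the next chosen time, and it has probability at least $e^{-Cm_t}$ given any earlier history. If $\tau>3t$, then either no chosen time is successful, or the run from the first successful one eventually ends. Hence

$$\Pr(\tau>3t\mid\text{series})\le\exp\big(-\tfrac13\sqrt t\,e^{-Cm_t}\big)+Ct^2e^{-c\sqrt t/m_t}. \tag{9}$$

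The right side tends to zero along any sequence with $m_t/\log t\to0$. This proves (i). If $m_t=o(\log t)$, then (9) holds for all large $t$ and gives (iii).

After time $\tau$, the quantity $R_\pi(t)$ is constant. By (6), applied at one fixed time $n$ to which Lemma 3 applies, $I(t)\ge cV_{\lfloor t/2\rfloor}$ for $t\ge n$. Lemma 1(a) now gives (ii). ∎

**Proof of Theorem 2.** Label the sources by $z=\pm1$, and let the $Z(t)$ be independent fair signs. For $h>0$ and $0<\delta<1/2$, to be chosen below, set

$$F_z(u)=zh+\delta u,\qquad D=[-2h,2h],\qquad\mathcal F=\{u\mapsto x+yu:\ |x|\le2h,\ |y|\le2\}.$$

The stationary series is $Y(t)=h\sum_{k\ge0}\delta^kZ(t-k)$. It is ergodic and its marginal law has no atoms. Every member of $\mathcal H$ is an affine function of norm one, and $\Delta(t)=2h$. So B1–B3 hold. Moreover,

$$|Y(t)-hZ(t)|\le2\delta h,\qquad\sigma(t)\le8h. \tag{10}$$

Call $(Z(s-1),Z(s))$ the *type* of time $s$. Its *nominal module* is 1 if the two signs agree and 2 otherwise. By hypothesis, there is $\beta>0$ with $m_t\ge\beta\log(t+1)$ for all $t\ge1$.

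*Step 1: every type keeps a share of the weight.* We find $\omega>0$ for which the following event $\mathcal A$ has positive probability: for every $t\ge4$, each of the four types has total weight at least $2\omega V_t$ among the times $1,\dots,t$.

Put $J=\max(1,128/\beta)$, $r_t=\lfloor\min(Jm_t,t/2)\rfloor$ and $k_t=\lfloor r_t/2\rfloor$. The window $(t-r_t,t]$ contains $k_t$ disjoint pairs of consecutive times. By Hoeffding's inequality, a given type occurs in fewer than $k_t/8$ of these pairs with probability at most $e^{-k_t/32}=O(t^{-2})$.

Choose $t_1\ge10$ so that these probabilities, over all types and all $t\ge t_1$, sum to at most $1/2$, and so that $k_t\ge m_t/8$ for $t\ge t_1$. Outside the exceptional events, (2) shows that every type has weight at least $e^{-2C_0J}V_t/64$ for all $t\ge t_1$.

Independently of these windows, $(Z(0),\dots,Z(4))=(+,+,-,-,+)$ with probability $1/32$. In that case every type has weight at least $w_1$ from time 4 on. So $\Pr(\mathcal A)\ge1/64$ with

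$$2\omega=\min\big(e^{-2C_0J}/64,\ w_1/V_{t_1}\big).$$

Now fix $\delta$ such that $\delta(\sqrt{32/\omega}+12)<1$. In particular, $\delta^2\le\omega$.

*Step 2: random allocations carry little weight.* Implement the rule with independent uniform variables $\zeta_s\in(0,1)$, allocating at random when $\zeta_s\le\kappa\sigma(s-1)^2$. Call $s$ *marked* if $\zeta_s\le p:=64\kappa h^2$. By (10), every unmarked datum after time $n_0$ goes to the module of least error.

The sum $\sum_{s\le t}(w_s/w_t)\mathbf 1\{s\text{ marked}\}$ has independent terms in $[0,1]$ and mean $pm_t$. If $ep<\delta^2$, Chernoff's bound shows that it exceeds $\delta^2m_t$ with probability at most

$$(ep/\delta^2)^{\delta^2m_t}\le(ep/\delta^2)^{\delta^2\beta\log(t+1)}.$$

Choose $h$ so small that $p\le1/20$ and these bounds sum to at most $1/2$. Let $\mathcal B$ be the event that, for every $t$, the marked times up to $t$ have weight at most $\delta^2V_t$. Then $\Pr(\mathcal B)\ge1/2$, and $\mathcal B$ is independent of $\mathcal A$. With probability at least $2^{-n_0}/128$, both events occur and the first $n_0$ data go to their nominal modules. We work on this event.

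*Step 3: the nominal module always wins.* Suppose that $t\ge n_0$ and that every unmarked datum up to time $t$ has gone to its nominal module. Compare modules 1 and 2 with the predictors $u\mapsto u$ and $u\mapsto-u$ respectively. By (10), these have error at most $4\delta h$ on nominally allocated data, and at most $4h$ on any datum. Hence $S(t)\le32\delta^2h^2V_t$.

Fix a type $(z',z)$, with nominal module $j$. Its unmarked data have weight at least $\omega V_t$, so $G_j^t$ fits one of them to within $\delta h\sqrt{32/\omega}$. The regressor of that datum lies in the interval $|u-hz'|\le2\delta h$, and $G_j^t-F_z$ has slope at most 3 in absolute value. So, throughout this interval,

$$|G_j^t(u)-F_z(u)|\le\delta h\big(\sqrt{32/\omega}+12\big)<h .$$

Apply this at $u=U(t+1)$ to the two types $(Z(t),\pm Z(t+1))$. The nominal module has error less than $h$. The other module is within less than $h$ of the other source, whose value is $2h$ away from $Y(t+1)$. So the nominal module has the smaller error, and the induction continues.

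Each pair consisting of a source and a nominal module corresponds to exactly one type, which almost surely has frequency $1/4$. The marked times have frequency $p\le1/20$. Hence $\liminf N_{ij}(t)/t\ge1/5$ for all $i,j$. ∎

## 4 Examples

**Example Group A: neural predictors.** The following proposition covers networks of any fixed architecture with logistic or tanh units and bounded parameters. The parameters themselves need not be identifiable.

**Proposition** *Let $\Theta$ and $D$ be closed cubes, let $G(\theta,u)$ be real analytic near $\Theta\times D$, and let $\mathcal F=\{G(\theta,\cdot):\theta\in\Theta\}$ contain the sources. If $U(0)$ has a density in $L^p(D)$ for some $p>1$, then B2 and B3 hold. If $D$ is an interval, then B2 holds whenever the law of $U(0)$ has no atoms.*

*Proof.* We use two standard facts about subanalytic sets [12, 13]. First, sets defined from analytic inequalities by Boolean operations and quantifiers over compact boxes are subanalytic. Second, if $y$ lies in the closure of a subanalytic set $Q$, there is an analytic curve which equals $y$ at $s=0$ and lies in $Q$ for small $s>0$.

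Fix $i$, and put $f(\theta,u)=G(\theta,u)-F_i(u)$. This function extends holomorphically to a neighborhood of $\Theta\times D'$, where $D'\subset\mathbb C^L$ is a product of closed rectangles containing $D$ in its interior. We claim that

$$\sup_{D'}|f(\theta,\cdot)|\le C\sup_D|f(\theta,\cdot)|\qquad(\theta\in\Theta). \tag{11}$$

Inequalities of this kind are known for analytic families (compare [14]); we include a short argument. If (11) fails, the subanalytic set

$$Q=\Big\{(\theta,x)\in\Theta\times(0,1]:\ \sup_D|f(\theta,\cdot)|<x\sup_{D'}|f(\theta,\cdot)|\Big\}$$

has a point $(\theta_0,0)$ in its closure. Take an analytic curve $(\theta(s),x(s))$ entering $Q$ from this point. Expanding in $s$ gives $f(\theta(s),u)=s^k(g(u)+O(s))$ uniformly on $D'$, where $g$ is holomorphic and not identically zero. By the identity theorem, $g$ does not vanish identically on $D$. The ratio of the two suprema therefore has a positive limit, which contradicts $x(s)\to0$.

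By (11) and Montel's theorem, $\mathcal H$ is compact and consists of functions of norm one that are analytic near $D$. Their zero sets in $D$ have Lebesgue measure zero, and are finite when $D$ is an interval. This gives B2.

For $i\ne k$, the Weierstrass preparation theorem shows that a small negative power of $|F_i-F_k|$ is locally integrable, and hence integrable on $D$. Hölder's inequality gives B3. ∎

For an autoregressive instance, take the logistic map $F_1(u)=4u(1-u)$ and the double logistic map $F_2=F_1\circ F_1$, which are two of the sources used in [1]. Let them switch independently. Both preserve the arcsine law, whose density is in $L^{3/2}$, and ergodicity of $F_1$ makes the stationary series ergodic. Theorem 1 therefore applies with polynomial predictors of degree at most four and coefficients in $[-128,128]$.

**Example Group B: no randomization.** Condition B4 cannot simply be dropped, whatever the memory. Take three independently activated constant sources $0,1,10$, constant predictors in $[0,10]$, and $\kappa=0$. With positive probability, every module receives some initial data, module 1 receiving only values in $\{0,1\}$ and modules 2 and 3 only the value 10. From then on module 1 predicts a value in $[0,1]$, and it wins every datum of the first two sources.

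## 5 Conclusion

We have shown that, under B1–B3, slightly randomized competition among least-squares predictors separates any known number of noise-free sources with finitely many errors, provided the weights are regular and $\liminf m_t/\log t=0$. For the basic rule, this condition is also necessary for a guarantee over all such systems. In particular, every fixed exponential forgetting factor succeeds, while retraining on all data with equal weights can fail.

The constant in (9) may be large, so the theorem does not imply fast segmentation in practice. Observation noise, inexact training, sources outside the predictor class and an unknown number of sources are not covered.
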